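# HOW GOOD IS TYPED FORGETTING? WITHIN 4/3 OF EVERY LINEAR MEMORY UNDER LAZY REVERSIBLE DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A typed memory splits a representation space into orthogonal subspaces and forgets each at its own exponential rate. This is known to improve on one shared rate when the types are given. We compare it with the *best possible* memory, on streams that need not contain any types. The task is one-step prediction, in squared error, of a stationary signal observed in isotropic Gaussian white noise.

Our main result covers signals with completely monotone autocovariance, including every square-integrable encoding of an ergodic lazy reversible Markov chain. In every dimension and at every rank budget, some typed memory has at most $4/3$ times the error of any linear memory of the same output rank, even one that keeps the entire history. For Gaussian signals the comparison extends to all algorithms. The factor becomes $5/4$ in the slow-drift limit, and both constants are sharp.

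For arbitrary stationary signals with matrix bounds on their drift over finitely many horizons, typed memory is within a factor $11$ of minimax among all algorithms.

In the completely monotone case we also give an exact label-free test of whether typing improves on the best shared rate, when that rate is positive. In dimension $d$, order $\log d$ types suffice for a constant factor and are necessary in the worst case. If the signal is also Gaussian, one semidefinite program learns near-optimal types from one trajectory.

## 1 INTRODUCTION

**The problem.** Anonymous (2026) models a memory type as a subspace of a frozen representation space and argues that separate stores are valuable mainly because they can forget at different speeds. The supporting result, Proposition 7 of that paper, starts from $K$ given modes and shows that $K$ decay rates beat one. It leaves two questions open. Does typing remain useful when the stream does not come in orthogonal modes? And how much better could a more elaborate memory do?

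**A running example.** An agent observes an embedding of a user's preferences, current project and open page. Each attribute is redrawn at random times, at its own rate. The encoder mixes the attributes nonlinearly, so every subset of them contributes a component with its own lifetime. There may be far more components than dimensions, and their directions overlap. The optimal linear filter tracks all of them jointly. A typed memory holds one number per retained direction.

**The challenge.** The covariances belonging to different lifetimes do not commute, so no basis splits the problem into scalar ones. The optimal filter uses one direction to cancel interference in another, and it applies many time scales to the same direction. A typed memory can do neither. One would expect the cost to grow with the dimension or with the number of lifetimes.

**Our approach.** We build a decay operator from the Kalman filter in the large space of hidden components. A minimax exchange then moves this operator into the representation space without increasing its cost, and the eigenspaces of the resulting matrix are the types. For general streams we build the types from the dual variables of the least favourable spectrum.

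**Contributions.** All results concern the tracking model of Section 2.1.

- For completely monotone autocovariances, typed memory is within a sharp factor $4/3$ of every linear memory at matched rank (Theorem 1).
- Under finitely many matrix drift bounds, with no reversibility, typed memory is minimax up to a factor $11$ (Theorem 2).
- In the completely monotone case we give a test for whether typing helps and bound the number of types needed (Propositions 1–2). For Gaussian signals of this kind we learn the types without separation or mixing-time assumptions (Theorem 3).

## 2 METHOD

The agent observes
$$z_t=\theta_t+\zeta_t\in\mathbb R^d,\qquad t\in\mathbb Z .$$
The signal $\theta$ is centred and second-order stationary. The noise $\zeta_t$ is i.i.d. $N(0,\sigma^2I)$, with $\sigma>0$, and is independent of $\theta$. A memory computes $m_t$ from $(z_s)_{s\le t}$. Its *risk* is $\mathbb E\|\theta_{t+1}-m_t\|^2$.

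### 2.1 Memory types as decaying subspaces

**Definition 1 (Typed memory).** Let $P_0,\dots,P_K$ be mutually orthogonal projectors summing to $I$. Let $\lambda_0=0$ and $\lambda_1,\dots,\lambda_K\in(0,1]$. The associated memory with $K$ types is
$$m_t=\sum_{\tau=1}^K\sum_{j\ge0}\lambda_\tau(1-\lambda_\tau)^jP_\tau z_{t-j}.$$
It discards the range of $P_0$, and its *rank* is $d-\operatorname{rank}P_0$. A *flat* memory uses one rate on all of $\mathbb R^d$.

We reparametrize rates by $\ell=\lambda/(2-\lambda)$. A typed memory is then a symmetric matrix $L=\sum_\tau\ell_\tau P_\tau$ with $0\preceq L\preceq I$. Write $\mathcal R(L)$ for its risk. Let $\mu$ be the real part of the spectral measure of $\theta$, folded onto $[0,\pi]$. Throughout, $x=\tan(\omega/2)$.

**Lemma 1 (Risk formula).** *The flat memory with $\ell>0$ has error covariance $e(\ell)=\sigma^2\ell I+D(\ell)$, where*
$$D(\ell)=\int\frac{(1+\ell)^2x^2}{x^2+\ell^2}\,\mu(d\omega)=\frac{\mathbb E(\theta_\kappa-\theta_0)(\theta_\kappa-\theta_0)^\top}{2-\lambda}\tag{1}$$
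*and $\kappa\ge1$ is an independent geometric lag of mean $1/\lambda$. With $e(0)=\operatorname{Cov}\theta_0$, every typed memory satisfies $\mathcal R(L)=\sum_{\tau=0}^K\operatorname{tr}(P_\tau e(\ell_\tau))$.*

Thus $D(\ell)$ records how far the signal moves in each direction over a horizon of about $1/\lambda$.

**Definition 2 (Relaxing signal).** A signal is *relaxing* if its autocovariance is completely monotone, in the sense that
$$\mathbb E\,\theta_s\theta_0^\top=\int_{[0,1)}r^{|s|}\,\Gamma(dr)$$
for a finite measure $\Gamma$ with positive semidefinite matrix values.

Let $(s_t)$ be a stationary ergodic reversible Markov chain with nonnegative spectrum, for example a lazy chain or one sampled from a reversible continuous-time process. By the spectral theorem, $\theta_t=\mathrm{enc}(s_t)$ is relaxing for *every* centred square-integrable encoder. This covers the running example. Sums of independent AR(1) sources with nonnegative coefficients and arbitrary directions are also relaxing.

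Put $a=(1-r)/(1+r)\in(0,1]$. For a relaxing signal, (1) becomes
$$e(\ell)=\sigma^2\ell I+\int g_a(\ell)\,\Gamma(dr),\qquad g_a(\ell)=\frac{a(1+\ell)^2}{\ell+a}=a\Big[\ell+2-a+\frac{(1-a)^2}{\ell+a}\Big].\tag{2}$$
This formula also holds at $\ell=0$.

### 2.2 When typing is enough

For a subspace $S$, let $\mathrm{Typ}(S)$ be the least risk of a typed memory whose types lie in $S$. Let $\mathrm{Lin}(S)$ be the infimum risk of linear filters $\sum_{j=0}^{k}A_jz_{t-j}$, of any length, with values in $S$. These competitors read all $d$ coordinates, whereas the typed memory reads only those in $S$. We omit $S$ when $S=\mathbb R^d$.

**Theorem 1 (The 4/3 law).** *Let $\theta$ be relaxing, and put $\eta=\int(1-r^2)\operatorname{tr}\Gamma(dr)$. For every subspace $S$,*
$$\mathrm{Lin}(S)\le\mathrm{Typ}(S)\le\mathrm{Lin}(S)+\min\Big\{\frac{\mathrm{Lin}}3,\ \frac{\mathrm{Lin}}4+\frac\eta3\Big\}.$$
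*In particular, $\mathrm{Typ}(S)\le\frac43\mathrm{Lin}(S)$. The factor $4/3$ is optimal already for $d=2$. In the slow-drift limit $\eta/\mathrm{Lin}\to0$ the factor is $5/4$, which is optimal already for $d=1$.*

A stable linear recurrent memory with $B$ state variables and a linear read-out has values in a subspace of dimension at most $B$. Theorem 1 therefore covers all such memories at matched rank. For a Gaussian signal, $\mathrm{Lin}(S)$ is the least risk of *any* $S$-valued predictor. Since $\eta\le\mathbb E\|\theta_1-\theta_0\|^2$, the slow-drift limit applies whenever the squared drift in one step is small against the tracking error.

No such comparison holds signal by signal without an assumption on the dynamics (Section 3, Q4). It does hold in the minimax sense when only the amount of drift is known.

**Theorem 2 (Arbitrary drift budgets).** *Fix $\ell_1,\dots,\ell_q\in(0,1]$ and positive definite matrices $Q_1,\dots,Q_q$. Let $\mathcal C$ be the class of all centred second-order stationary signals with $D(\ell_j)\preceq Q_j$ for every $j$. There is one typed memory $L$ such that*
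$$\sup_{\mathcal C}\mathcal R(L)\le11\,\inf_{m}\sup_{\mathcal C}\mathbb E\|\theta_{t+1}-m_t\|^2,$$
*where the infimum is over all measurable predictors based on the whole past.*

The matrices $Q_j$ need not commute, and the constant depends on neither $d$ nor $q$.

### 2.3 An a priori test and the number of types

**Proposition 1 (Exact test).** *Let $\theta$ be relaxing. Then $\mathcal R$ is convex. If the best flat memory has parameter $\ell_{\rm f}>0$, some typed memory has strictly smaller risk if and only if $e'(\ell_{\rm f})\ne0$. In that case two types already improve on it.*

The observable residual $z_{t+1}-m_t$ of a flat memory has covariance $e(\ell)+\sigma^2I$. The test therefore needs neither labels nor the noise level.

**Proposition 2 (Number of types).** *Let $\theta$ be relaxing and $K\ge1$. Every typed memory of rank $B\ge1$ can be replaced by one of the same rank with at most $K$ types, at the cost of a factor $2B^{1/(2K)}$ in risk. Conversely, for each integer $J>K$, the worst-case ratio of the best risk with at most $K$ types to $\mathrm{Typ}$, over relaxing signals in $\mathbb R^d$, is at least*
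$$\frac{J-K}{2J}\Big\lfloor(d/2)^{1/(J-1)}\Big\rfloor^{1/2}.$$

Taking $J=K+1$ shows that the exponent $1/(2K)$ is exact. Taking $J=2K$ shows that a constant factor requires order $\log d$ types. By Theorem 1, $\lceil\log_2 d\rceil$ types are within a factor $4$ of $\mathrm{Lin}$ when $d\ge2$.

### 2.4 Learning the typing

Observe $z_0,\dots,z_{2n}$ and fix $\varepsilon,\delta\in(0,\frac12]$. For a sufficiently large universal constant $c_0$, set
$$\ell_*=\frac{c_0(d+\log(n/\delta))}{\varepsilon^2n},\qquad\mathcal G=\{(1+\varepsilon)^{-k}:k\ge0\}\cap[\ell_*,1].$$

1. For each $\ell\in\mathcal G$, run the flat memory from $m_0=z_0$ and record
$$\widehat E(\ell)=\frac1n\sum_{t=n}^{2n-1}(z_{t+1}-m_t)(z_{t+1}-m_t)^\top.$$
2. Minimize $\sum_{\ell}\operatorname{tr}(M_\ell\widehat E(\ell))$ over matrices $M_\ell\succeq0$ with $\sum_\ell M_\ell=I$.
3. Return $\widehat L=\sum_\ell\ell M_\ell$. Its eigenspaces are the types.

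**Theorem 3 (Label-free learning).** *If $\theta$ is Gaussian and relaxing and $\ell_*\le\varepsilon$, then with probability at least $1-\delta$,*
$$\mathcal R(\widehat L)\le(1+7\varepsilon)(\mathrm{Typ}+\sigma^2d\ell_*)\le(1+7\varepsilon)\big(\tfrac43\mathrm{Lin}+\sigma^2d\ell_*\big).$$

Here $\mathcal R(\widehat L)$ is the steady-state risk on a fresh stream. The subspaces and the rates are fitted on the same data.

## 3 EXTREMAL INSTANCES

This section proves the lower bounds in Theorem 1 and Proposition 2.

**Q1: Is 4/3 optimal?** In $\mathbb R^2$, let $\theta_t=y_tu+y'_tu'$, where $u,u'$ are nonparallel unit vectors. Take $y$ to be AR(1) with coefficient $r$ and innovation variance $1/2$. Take $y'$ to be independent white noise of variance $1$. As $\sigma\to0$, both sources can be read off from $z_t$, so $\mathrm{Lin}\to3/2$.

Now let $u'\to u$. By (2), $D(\ell)$ converges uniformly in $\ell$ to $\psi_r(\ell)uu^\top$, where
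$$\psi_r(\ell)=1+\ell+\frac{(1+\ell)^2}{2(1+r)^2(\ell+a)}.$$
Every typed memory then has risk at least $\min\psi_r-o(1)$. Finally, as $r\to1$,
$$\min\psi_r\to\min_\ell\Big(\frac54+\frac{9\ell}8+\frac1{8\ell}\Big)=2.$$
The ratio tends to $4/3$.

**Q2: Is 5/4 optimal under slow drift?** Take $d=\sigma=1$ and an AR(1) signal of variance $16a/9$, and let $a\to0$. Then $\eta\sim64a^2/9$. The Kalman error $X=\mathrm{Lin}$ solves $X-r^2X/(1+X)=\eta$, so $\mathrm{Lin}\sim4a/3$. By (2),
$$\mathrm{Typ}=\min_\ell\Big[\ell+\frac{16a^2(1+\ell)^2}{9(\ell+a)}\Big]\sim\frac{5a}3 .$$
Thus $\eta/\mathrm{Lin}\to0$ and the ratio tends to $5/4$.

**Q3: Are many types necessary?** Let $\sigma=1$ and $\rho=\lfloor(d/2)^{1/(J-1)}\rfloor$. The claimed bound is trivial unless $\rho\ge2$. For $j=0,\dots,J-1$, give group $j$ exactly $\rho^j$ independent AR(1) coordinates. They have a common parameter $a$ and variance $b_j^2/a$, where $b_j=b\rho^{-j}$ and $b<1$. The signal is zero on the remaining coordinates.

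Then $e(\ell)$ is diagonal, and its entries in group $j$ are
$$e_j(\ell)=\ell+\frac{b_j^2(1+\ell)^2}{\ell+a}.$$
Choosing $\ell=b_j$ on group $j$ gives $\mathrm{Typ}\le Jb(1+(1+b)^2)$.

For any typed memory, aligned with the coordinates or not, the risk in a coordinate of group $j$ is a convex combination of the values $e_j(\ell_\tau)$. We have $e_j(\ell)\ge b_j\sqrt\rho-a$ unless $\ell+a\in(b_j/\sqrt\rho,\,b_j\sqrt\rho)$. These $J$ intervals are disjoint, and for small $a$ none contains $a$. With $K$ positive rates, at least $J-K$ intervals are missed. The risk is therefore at least $(J-K)b\sqrt\rho-ad$. Let $a\to0$ and then $b\to0$.

**Q4: Can relaxation be dropped from Theorem 1?** No. A sinusoid with fixed frequency in $(0,\pi)$ and uniform random phase has $\mathrm{Lin}=0$, because its two coefficients can be estimated from the infinite past. By (1), it has $\mathrm{Typ}>0$.

## 4 CONCLUSION

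For relaxing signals in isotropic noise, orthogonal types need not be present in the data. They can always be chosen so that no linear memory of the same rank removes more than a quarter of their one-step error. For general stationary signals described only by drift budgets, no algorithm improves their worst-case risk by more than a constant. In this model, a large improvement over typed decay must exploit dynamics that are not relaxing, such as periodicity, or non-Gaussian structure.

## A LIMITATIONS AND SCOPE

The results concern tracking, in a vector version of the exponential-averaging model of Anonymous (2026, Lemma 6). Every type receives its projection of every observation. We do not analyse item routing, top-$k$ retrieval or downstream LLM accuracy. The constants are for predicting $\theta_{t+1}$, not for estimating $\theta_t$.

The noise is white and the loss is Euclidean. Any positive definite noise covariance can be whitened, after which both orthogonality and loss refer to the whitened metric. For non-Gaussian signals, Theorem 1 compares only with linear memories. We do not claim that the constant $11$ or the additive term in Theorem 3 is optimal.

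## B RELATED WORK

**Typed memory.** Types as subspaces, matched rank and per-type decay come from Anonymous (2026). That paper compares per-type decay with shared decay and assumes that the types can be recovered. We compare with the optimum and construct the types.

**Exponential smoothing.** Muth (1960) proved that exponential smoothing is optimal for a random walk in noise. Poloni and Sbrana (2014) give closed forms for the multivariate model, and Benveniste et al. (1990) treat matrix gains for tracking. The closest predecessor of Theorem 1 is Cox (1961), who studied the efficiency of exponential smoothing for a scalar first-order autoregression. The one-component case of (2) goes back to that work. We know of no earlier bound that is uniform over dimension and over noncommuting mixtures of lifetimes.

**Simple substitutes for optimal filters.** Hazan et al. (2017) approximate symmetric linear systems with a bank of spectral filters, and Kozdoba et al. (2019) approximate Kalman filters by autoregressions. Both obtain small additive error by storing several numbers per input coordinate. We obtain a multiplicative bound with one number per retained direction. Cao (2026) studies geometrically spaced decay rates, the spacing used in Proposition 2. Zhao et al. (2026) justify linear recurrent memory for nearly deterministic hidden Markov models. Pates et al. (2019) show that relaxation systems admit very simple optimal controllers, and our terminology follows that literature.

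**Minimax filtering.** Least favourable spectra are classical (Kassam and Poor, 1985). Koolen et al. (2015) derive exact minimax predictors for an adversarial problem with smooth comparators. The new step in Theorem 2 converts the dual variables into a first-order filter with a symmetric gain, at a dimension-free cost.

## C PROOF OF THE 4/3 LAW

The first inequality of Theorem 1 holds because typed memories are limits of finite linear filters. Sharpness was shown in Section 3. We prove the upper bound, after rescaling so that $\sigma=1$.

**Lemma 2 (Transfer).** *Let $A\succ0$ and $0\preceq H\preceq\frac13I$ be $k\times k$, and let $N$ be $k\times b$. There is a $b\times b$ matrix $0\preceq L\preceq\frac13I$, with orthonormal eigenvectors $u_i$ and eigenvalues $\ell_i$, such that*
$$\operatorname{tr}L+\sum_iu_i^\top N^\top(A+\ell_iI)^{-1}Nu_i\le\operatorname{tr}H+\operatorname{tr}N^\top(A+H)^{-1}N.$$

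*Proof.* Maximizing over each $Vu_i$ separately shows that the left side equals
$$\max_{V\in\mathbb R^{k\times b}}\ \operatorname{tr}L+2\operatorname{tr}V^\top N-\operatorname{tr}V^\top AV-\operatorname{tr}VLV^\top .$$
The objective is affine in $L$ and concave in $V$, and $L$ ranges over a compact convex set. By the minimax theorem (Sion, 1958), we may choose $L$ after $V$.

Write the polar decomposition $V=U(V^\top V)^{1/2}$, with $U$ a partial isometry, and take $L=U^\top HU$. Then $0\preceq L\preceq\frac13I$, $\operatorname{tr}L\le\operatorname{tr}H$, and $\operatorname{tr}VLV^\top=\operatorname{tr}V^\top HV$. Maximizing over $V$ gives the claim. □

**Step 1: Reduction to finitely many components.** The spectral density of $\theta$ is
$$\int\frac{a(1+x^2)}{a^2+x^2}\,\Gamma(dr).\tag{3}$$
Delete the part of $\Gamma$ with $a<a_0$. Round every other $a$ down to the grid $\{(1+\varepsilon)^{-j}:j\ge1\}$. Rounding changes each of $g_a(\ell)$, $1-r^2$ and the integrand of (3) by a factor of at most $1+\varepsilon$ in either direction.

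Hence $\mathrm{Lin}(S)$, $\mathrm{Lin}$ and $\eta$ grow by at most this factor. Each original typed risk is at most $1+\varepsilon$ times the new one, plus $4\operatorname{tr}\Gamma(\{a<a_0\})$. Letting $\varepsilon,a_0\to0$, we may assume that $\Gamma$ consists of finitely many atoms in $(0,1)$.

All risks involved depend only on second moments. We may therefore take
$$\theta_t=C^\top y_t,\qquad y_{t+1}=Ry_t+w_t,$$
where $R$ is diagonal with entries in $(0,1)$ and $w_t$ is white with covariance $I$. Put $G=CC^\top$, so that $\operatorname{tr}G=\eta$. Below, a scalar function of $r$ also denotes the corresponding diagonal function of $R$, and $A=a(R)$.

**Step 2: Lower bounds on the optimal error.** Let $\Pi$ be the error covariance of the best linear predictor of $y_{t+1}$ from the infinite past. It is at most $\operatorname{Cov}y_0=(I-R^2)^{-1}$, and it satisfies the Kalman equation (Anderson and Moore, 1979)
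$$\Pi=I+RY^{-1}R,\qquad Y=\Pi^{-1}+G.$$
Moreover,
$$\mathrm{Lin}(S)=\mathbb E\|(I-P_S)\theta_0\|^2+\operatorname{tr}(P_SC^\top\Pi C).\tag{4}$$

Set $X=Y-I+R^2\succeq0$ and $Z=I+X=Y+R^2$. The Woodbury identity gives $\Pi^{-1}=I-RZ^{-1}R$. Since $I-Z^{-1}\preceq X$, we obtain
$$G=X-R(I-Z^{-1})R,\qquad G_{jj}\ge(1-r_j^2)X_{jj}.\tag{5}$$
Also,
$$\mathrm{Lin}=\operatorname{tr}G\Pi=\operatorname{tr}(Y\Pi-I)=\operatorname{tr}X+\operatorname{tr}(YRY^{-1}R)-\operatorname{tr}R^2 .$$

For any $W\succ0$, a computation in its eigenbasis gives
$$\operatorname{tr}(WRW^{-1}R)-\operatorname{tr}R^2=\tfrac12\operatorname{tr}\big(W^{-1}[W,R]\,W^{-1}[W,R]^\top\big)\ge0,$$
where $[W,R]=WR-RW$. We have $[Z,R]=[Y,R]$ and $Z^{-1}\preceq Y^{-1}$. So this quantity is no larger at $W=Z$ than at $W=Y$. Substituting $Z$ and using (5) yields
$$\mathrm{Lin}\ge\operatorname{tr}X,\qquad\mathrm{Lin}\ge\eta+\mathcal J,\qquad\text{where }\mathcal J=\operatorname{tr}(XRZ^{-1}R).\tag{6}$$

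**Step 3: A decay operator in the hidden space.** Define
$$F=R(I+R)^{-1},\qquad M=FXF,\qquad H=M(I+3M)^{-1}.$$
Then $0\preceq H\preceq\frac13I$. We will use the scalar functions
$$p=r(1-r),\qquad s=\frac{2p}{3(1+2p)},\qquad\alpha=\frac{7/3-a}{(1+r)^2},\qquad\gamma=\frac{2r}{(1+r)^2}.$$
Note that $0\le s\le1/3$ and $(1+r)(2-r)=2+p$. We claim that
$$\alpha+\gamma(A+H)^{-1}\gamma\preceq\Pi+\tfrac13I-s.\tag{7}$$

Let $T=(I+3A)^{-1}$. Then $A+H=T^{-1}(M+AT)(I+3M)^{-1}$, and therefore
$$(A+H)^{-1}=3T+T(M+AT)^{-1}T.$$
Direct substitution gives
$$\alpha+3\gamma^2T=\frac8{3(2+p)},\qquad\gamma TF^{-1}=h:=\frac1{2-r},\qquad M+AT=F(Y+\nu)F,$$
where
$$\nu=\frac{(1-r)^2(1+r)(1+2p)}{2r^2(2-r)}>0 .$$
So the left side of (7) equals $\frac8{3(2+p)}+h(Y+\nu)^{-1}h$.

For all vectors $u,v$,
$$(u+v)^\top(Y+\nu)^{-1}(u+v)\le u^\top Y^{-1}u+v^\top\nu^{-1}v.$$
This follows from $u^\top W^{-1}u=\max_y(2u^\top y-y^\top Wy)$. Splitting $h=r+(1-r)^2/(2-r)$ then gives
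$$h(Y+\nu)^{-1}h\preceq RY^{-1}R+\frac{2p^2}{(2+p)(1+2p)}.$$
Finally, $RY^{-1}R=\Pi-I$ and
$$\frac8{3(2+p)}+\frac{2p^2}{(2+p)(1+2p)}=\frac{4+6p}{3(1+2p)}=\frac43-s .$$
This proves (7).

**Step 4: The noise cost of this operator.** We claim that
$$\operatorname{tr}H\le\tfrac14\operatorname{tr}X,\qquad\operatorname{tr}H\le\tfrac13\mathcal J+\operatorname{tr}(sG).\tag{8}$$
The first bound holds because $H\preceq FXF$ and $F^2\preceq\frac14I$.

For the second, use the two ridge-regression identities
$$\operatorname{tr}H=\min_U\Big\{\|(I-U)X^{1/2}F\|_{\rm F}^2+\tfrac13\|U\|_{\rm F}^2\Big\},$$
$$\mathcal J=\min_U\Big\{\|X^{1/2}R-UX^{1/2}\|_{\rm F}^2+\|U\|_{\rm F}^2\Big\}.$$
Let $U$ attain the second minimum. Let $u_j$ and $v_j$ be the columns of $X^{1/2}R-UX^{1/2}$ and $X^{1/2}$, and put $f_j=F_{jj}<\frac12$. Column $j$ of $(I-U)X^{1/2}F$ is $f_j(u_j+(1-r_j)v_j)$. By convexity with weights $3f_j^2$ and $1-3f_j^2$, its squared norm is at most
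$$\frac{\|u_j\|^2}3+\frac{f_j^2(1-r_j)^2}{1-3f_j^2}X_{jj}=\frac{\|u_j\|^2}3+\frac{p_j^2}{1+2p_j}X_{jj}\le\frac{\|u_j\|^2}3+s_jG_{jj}.$$
The last step uses $p\le\frac23(1-r^2)$ and (5). Summing over $j$ and adding $\frac13\|U\|_{\rm F}^2$ proves (8).

**Step 5: Transfer to types.** By (2), for a unit vector $u$ and $0\le\ell\le1/3$,
$$u^\top e(\ell)u\le\ell+u^\top C^\top\big[\alpha+\gamma(A+\ell I)^{-1}\gamma\big]Cu .$$
Let the columns of $O$ be an orthonormal basis of $S$. Apply Lemma 2 with $N=\gamma CO$. By (7), (4) and $s\le1/3$, the typed memory $OLO^\top$ has risk at most
$$\mathrm{Lin}(S)+\operatorname{tr}\big((\tfrac13I-s)G\big)+\operatorname{tr}H.$$
By (8) and (6), the last two terms total at most $(\eta+\mathcal J)/3\le\mathrm{Lin}/3$. They also total at most $\eta/3+\mathrm{Lin}/4$. Since $\mathrm{Lin}\le\mathrm{Lin}(S)$, Theorem 1 follows. □

## D PROOF OF THE MINIMAX THEOREM

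Again take $\sigma=1$. For a bounded function $f$ on $[0,\pi]$ with real positive semidefinite values, consider the Gaussian signal with autocovariance $\frac1\pi\int_0^\pi\cos(s\omega)f\,d\omega$. Its least prediction risk over all algorithms is its linear risk $\mathrm{Lin}(f)$. This is concave in $f$, being an infimum of affine functions.

The Wiener–Masani formula states that the log determinant of the innovation covariance of $z$ is the mean log determinant of its spectral density $I+f$. That covariance is $I+P$, where $P\succeq0$ has trace $\mathrm{Lin}(f)$. Hence
$$\mathrm{Lin}(f)\ge\frac1\pi\int_0^\pi\log\det(I+f)\,d\omega.\tag{9}$$

**Step 1: Dual variables.** For a tuple $Q$ of positive semidefinite budgets, let $\Phi(Q)$ be the supremum of $\mathrm{Lin}(f)$ over densities obeying them. It is a lower bound on the minimax risk. It is concave and nondecreasing, and it is finite by Lemma 1. At the given interior point it therefore has a supergradient $(W_j)$ with $W_j\succeq0$. Put
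$$\Psi(x)=\sum_j\frac{(1+\ell_j)^2x^2}{x^2+\ell_j^2}W_j,\qquad\chi=\sum_j\operatorname{tr}W_jQ_j,\qquad\varrho=\Phi(Q)-\chi .$$
Apply the supergradient inequality at the budgets $(D(\ell_j))_j$ of an arbitrary density $f$. This gives
$$\mathrm{Lin}(f)-\frac1\pi\int_0^\pi\operatorname{tr}(\Psi f)\,d\omega\le\varrho .\tag{10}$$
Taking $f=0$ shows that $\varrho\ge0$.

**Step 2: Two test signals.** The white signal $f=tvv^\top$ has $\mathrm{Lin}(f)=t\|v\|^2$. Letting $t\to\infty$ in (10) gives $\frac1\pi\int\Psi\,d\omega\succeq I$. Since $\ell_j\le1$, it follows that
$$\Psi_\infty:=\sum_j(1+\ell_j)^2W_j\succeq I,\qquad\Psi(x)\succeq\frac{x^2}{1+x^2}I .$$

Let $n(x)$ count the eigenvalues of $\Psi(x)$ strictly below $1/3$. It vanishes for $x^2\ge1/2$. Take $f$ to be twice the projector onto the corresponding eigenspace. Then (9) and (10) give
$$\Big(\log3-\frac23\Big)\frac1\pi\int_0^\pi n\,d\omega\le\varrho .$$
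Because $d\omega/dx\ge4/3$ when $x^2\le1/2$,
$$\int_0^\infty n(x)\,dx\le\frac{3\pi/4}{\log3-2/3}\,\varrho\le6\varrho.\tag{11}$$

**Step 3: Constructing the types.** Let $V$ be the vertical stack of the matrices $(1+\ell_j)W_j^{1/2}$, and let $\Lambda=\operatorname{diag}(\ell_jI)$. Then $V^\top V=\Psi_\infty$ and
$$\Psi(x)=\Psi_\infty-V^\top\Lambda(x^2I+\Lambda^2)^{-1}\Lambda V.$$
Define $N=\Lambda V\Psi_\infty^{-1}$. Since $V\Psi_\infty^{-1}V^\top$ is a projector, we can define $A\succeq0$ by $A^2=\Lambda(I-V\Psi_\infty^{-1}V^\top)\Lambda$. For $x>0$, the Woodbury identity gives
$$\Psi(x)^{-1}=\Psi_\infty^{-1}+N^\top(x^2I+A^2)^{-1}N.\tag{12}$$

Let $H=(\frac13NN^\top-A^2)_+^{1/2}$, where $(\cdot)_+$ is the positive part. We count eigenvalues as in the Birman–Schwinger principle. The number of eigenvalues of $H$ above $x$ is the number of positive eigenvalues of $\frac13NN^\top-A^2-x^2I$. By congruence, this equals the number of eigenvalues of $N^\top(x^2I+A^2)^{-1}N$ above $3$. By (12), it is at most $n(x)$. Together with (11), this gives
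$$\operatorname{tr}H\le6\varrho,\qquad\|H\|\le1/\sqrt2 .$$

We have $NN^\top\preceq3(A^2+H^2)$. The factorization lemma of Douglas (1966) therefore gives $N=\sqrt3(AV_1+HV_2)$ with $V_1^\top V_1+V_2^\top V_2\preceq I$. The block row $(x^2I+A^2)^{-1/2}[A,\ xI]$ has norm one. Applying it to the stack of $V_1$ and $HV_2/x$ shows that
$$N^\top(x^2I+A^2)^{-1}N\preceq3I+3x^{-2}V_2^\top H^2V_2 .$$

Set $L=\frac{\sqrt3}2(V_2^\top H^2V_2)^{1/2}$. Since $V_2$ is a contraction, $\operatorname{tr}L\le6\varrho$ and $\|L\|\le\sqrt{3/8}$. By (12), $\Psi(x)^{-1}\preceq4(I+x^{-2}L^2)$. Inverting gives
$$x^2(x^2I+L^2)^{-1}\preceq4\Psi(x)\qquad\text{for all }x>0.\tag{13}$$
As $\Psi(x)\to0$ when $x\to0$, this forces $L\succ0$. So (13) extends to $x=0$ and $x=\infty$ by continuity.

**Step 4: The risk.** We have $4(1+\sqrt{3/8})^2<11$. For every signal in $\mathcal C$, Lemma 1 and (13) give
$$\begin{aligned}\mathcal R(L)&=\operatorname{tr}L+\int\operatorname{tr}\big[(I+L)^2x^2(x^2I+L^2)^{-1}\mu(d\omega)\big]\\&\le6\varrho+11\sum_j\operatorname{tr}W_jD(\ell_j)\le11(\varrho+\chi)=11\,\Phi(Q).\end{aligned}$$
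This proves Theorem 2. □

## E REMAINING PROOFS

**Lemma 1 and Eq. (2).** Put $\beta=1-\lambda$. The noise contributes $\sigma^2\lambda^2/(1-\beta^2)=\sigma^2\ell$ in each direction. The signal error has transfer function $\phi=(1-e^{i\omega})/(1-\beta e^{i\omega})$. Direct calculation gives
$$|\phi|^2=\frac{(1+\ell)^2x^2}{x^2+\ell^2},\qquad\mathbb E|1-e^{i\omega\kappa}|^2=2\operatorname{Re}\phi=(1+\beta)|\phi|^2 .$$
This proves (1). Errors in orthogonal types add. For (2), note that
$$\frac{2\,\mathbb E(1-r^\kappa)}{1+\beta}=\frac{2(1-r)}{(1+\beta)(1-\beta r)}=g_a(\ell).\qquad\square$$

**Proposition 1.** By (2), $\mathcal R(L)=\sigma^2\operatorname{tr}L+\int\operatorname{tr}[g_a(L)\Gamma(dr)]$. Each $g_a$ is an affine function plus a nonnegative multiple of $(\ell+a)^{-1}$, so it is operator convex. Hence $\mathcal R$ is convex.

We record one consequence for later use. For $M_\ell\succeq0$ summing to $I$, Jensen's operator inequality (Hansen and Pedersen, 2003) gives $g_a(\sum\ell M_\ell)\preceq\sum g_a(\ell)M_\ell$. Therefore
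$$\mathcal R\Big(\sum_\ell\ell M_\ell\Big)\le\sum_\ell\operatorname{tr}(M_\ell e(\ell)).\tag{14}$$

Since $\operatorname{tr}e'(1)>0$, the point $\ell_{\rm f}$ is interior, and so $\operatorname{tr}e'(\ell_{\rm f})=0$. If $e'(\ell_{\rm f})=0$, convexity gives $e(\ell)\succeq e(\ell_{\rm f})$ for every $\ell$, and no typed memory improves on the flat one. Otherwise $e'(\ell_{\rm f})$ has a positive eigenvalue. Slightly lowering the rate on its eigenspace then strictly lowers the risk. □

**Proposition 2 (upper bound).** We use two properties of (2).

(i) Raising $\ell$ to $\ell'$ multiplies $g_a$ by at most $1+\ell'$, because $(1+\ell)/(\ell+a)$ is nonincreasing.

(ii) Changing $\ell$ within $(0,1]$ by a factor $c\ge1$, up or down, multiplies $e(\ell)$ by at most $c$ in the semidefinite order. Indeed,
$$\frac{d\log g_a}{d\log\ell}=\frac{2\ell}{1+\ell}-\frac\ell{\ell+a}\in[-1,1].$$

Raise every positive eigenvalue of $L$ that is below $\|L\|/B$ to that value. This at most doubles $\operatorname{tr}L$, and by (i) it at most doubles the drift term. Next, round each positive eigenvalue, on a logarithmic scale, to the nearest of the values $\|L\|B^{-(2k-1)/(2K)}$, $k=1,\dots,K$. By (ii), this costs a factor of at most $B^{1/(2K)}$. □

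**Theorem 3.** Below, $c$ denotes positive universal constants. Fix $\ell\in\mathcal G$ and a vector $v$ with $v^\top e(\ell)v=1$. Put $\xi_t=v^\top(\theta_{t+1}-m_t)$. Let $\bar m_t$ and $\bar\xi_t$ be the stationary versions of $m_t$ and $\xi_t$.

*Concentration of the error.* We have
$$\frac{x^2(1+x^2)}{(x^2+\ell^2)(x^2+a^2)}\le\frac1{(\ell+a)^2}+1\le\frac3{\ell(\ell+a)}.$$
The filtered noise has spectral density at most $\sigma^2I$. By (2) and (3), the spectral density of $\bar\xi$ is therefore at most $3/\ell$. So the covariance of $(\bar\xi_t)_{n\le t<2n}$ has trace $n$ and norm at most $3/\ell$.

The initialization error is $m_t-\bar m_t=\beta^{t+1}(z_0-\bar m_{-1})$. The last factor has covariance $e(\ell)+\sigma^2I\preceq(2/\ell)e(\ell)$. Since $\beta\le e^{-\ell}$ and $\ell\ge\ell_*$,
$$\sum_{t=n}^{2n-1}\mathbb E(\xi_t-\bar\xi_t)^2\le2n^2e^{-2n\ell}\le1 .$$
The Gaussian vector $(\xi_t)_{n\le t<2n}$ thus has a covariance of norm at most $8/\ell$, with trace within $3\sqrt n$ of $n$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives
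$$\Big|\frac1n\sum_t\xi_t^2-1\Big|\le\frac\varepsilon8$$
except with probability $2e^{-c\varepsilon^2n\ell}$.

*The cross term.* Given the whole signal and the noise up to time $t$, the variable $v^\top\zeta_{t+1}$ is centred Gaussian with variance $\sigma^2\|v\|^2\le1/\ell$. Hence, for every real $b$,
$$\mathbb E\exp\Big(b\sum_t\xi_t\,v^\top\zeta_{t+1}-\frac{b^2}{2\ell}\sum_t\xi_t^2\Big)\le1 .$$
Take $b=\pm\varepsilon\ell/32$ and use $\sum_t\xi_t^2\le2n$. Markov's inequality gives $|\frac1n\sum_t\xi_tv^\top\zeta_{t+1}|\le\varepsilon/16$, except with a further probability $2e^{-c\varepsilon^2n\ell}$.

*Uniformity.* Let $\widehat N=\frac1n\sum_t\zeta_{t+1}\zeta_{t+1}^\top$, which does not depend on $\ell$. The grid has at most $n^2$ points. For each of them, the ellipsoid $v^\top e(\ell)v=1$ has a $\frac14$-net, in its own norm, of size at most $9^d$. For $c_0$ large, a union bound shows that with probability at least $1-\delta$,
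$$(1-\tfrac\varepsilon2)e(\ell)\preceq\widehat E(\ell)-\widehat N\preceq(1+\tfrac\varepsilon2)e(\ell)\qquad\text{for all }\ell\in\mathcal G .$$

*The program.* Subtracting $\widehat N$ changes the objective by the constant $\operatorname{tr}\widehat N$. The solution therefore minimizes $\sum_\ell\operatorname{tr}(M_\ell e(\ell))$ up to a factor $1+2\varepsilon$.

Now take an optimal typed memory. Raise its eigenvalues to at least $\ell_*$, and round them up to $\mathcal G$. Its spectral projectors are feasible for the program. By (i) and (ii), their value is at most $(1+\varepsilon)^2(\mathrm{Typ}+\sigma^2d\ell_*)$. Inequality (14) and the bound $(1+2\varepsilon)(1+\varepsilon)^2\le1+7\varepsilon$ give the first claim. Theorem 1 gives the second. □
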